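# The Powered Chinese Restaurant Process: Sharp Estimates for the Number of Tables, Uniform in the Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Powered Chinese Restaurant Process, a table attracts customers in proportion to the $r$-th power of its population. Poux-Médard, Velcin and Loudcher stated that for $r<1$ the expected number of tables after $N$ customers grows as $N^{(1-r^2)/2}$. We show that the exponent is $(1-r)/(2-r)$, and we compute the expectation up to $o(1)$ for $0\le r<1$. Our main result gives the mean and the standard deviation up to a bounded error, together with a normal approximation at the optimal rate, simultaneously for all $r\ge0$ and all $N$. We also find the large deviation rate for every real $r<1$. Finally, when $r-1$ is of order $1/\log N$, the table frequencies converge to normalized powers of the Dirichlet process weights.

## 1 Introduction

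Bayesian nonparametric clustering lets the data decide how many clusters there are. The prior still has a large say in that decision. Under the Dirichlet process, clusters attract observations in proportion to their size, and their number grows logarithmically with the sample.

The Powered Chinese Restaurant Process (PCRP) [1, 2] adjusts this "rich-get-richer" effect through an exponent $r$. To choose $r$, one needs to know how many clusters the prior produces and how much that number varies. The process is not exchangeable for $r\neq1$, so the usual exact formulas are unavailable. In this work we obtain sharp approximations by writing the number of clusters as a first passage count for a process with independent increments.

## 2 Background

### 2.1 Motivation

The exponents used in practice are often close to 1. The spatial application in [1] takes $r=0.9$ with $N=4300$, and the digit application in [2] takes $r=1.05$ with $N=3000$. In both, $|r-1|\log N<1$. A limit theorem at fixed $r\ne1$ concerns the opposite regime, $|r-1|\log N\to\infty$. We therefore look for error bounds that do not depend on $r$.

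### 2.2 Previous works

Let $K_N$ be the number of tables after $N$ customers, and let $N_1,N_2,\dots$ be their populations in order of creation. Given $\alpha>0$, the next customer chooses table $k$ with probability

$$
\frac{N_k^r}{\alpha+\sum_{j\le K_N}N_j^r}\quad(k\le K_N),\qquad
\frac{\alpha}{\alpha+\sum_{j\le K_N}N_j^r}\quad(k=K_N+1).\tag{1}
$$

**Dirichlet process.** For $r=1$, $K_N$ is a sum of independent Bernoulli variables, so its moments and its normal approximation are classical. The frequencies $N_k/N$ converge to the stick-breaking weights, whose law is called GEM($\alpha$) [3].

**Uniform process.** For $r=0$, Wallach et al. [4] proved that $\mathbb EK_N\sim\sqrt{2\alpha N}$. In this case $K_N$ is itself a Markov chain.

**Powered process.** Lu, Li and Dunson [2] introduced (1) for $r>1$. Poux-Médard, Velcin and Loudcher [1] considered all $r\ge0$. For $r<1$, their Propositions 1–3 state that the seating probabilities become uniform, that $\sum_kN_k^r$ grows as $N^{(1+r^2)/2}$, and that $\mathbb EK_N$ grows as $N^{(1-r^2)/2}$. The last two rest on an assumed growth rate for $K_N$. We will see that all three need correcting when $0<r<1$.

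The same chain appears, with $r=1/\gamma$, as the nonlinear seating chain of Gnedin [5, Section 13]. We could consult only the opening of that section, and we claim no priority for the first-order behaviour at fixed $r$.

**Related methods.** The continuous-time embedding used below is due to Athreya and Karlin [6] and to Rubin [7]. Tavaré [8] used it with immigration for $r=1$. It is standard for nonlinear urns with finitely many colours, including nearly linear ones [9]. The time scale $\sum_{j<m}j^{-r}$ is familiar from sublinear preferential attachment [10]. Our normal approximation follows the strategy of linearizing a statistic and controlling the remainder by a concentration inequality, as in Chen and Shao [11].

### 2.3 Contributions

Put $\bar r=\min(r,1)$ and

$$
b=\Big(1+\frac{(2-\bar r)N}{\alpha}\Big)^{\frac1{2-\bar r}},\qquad
\kappa_N=\alpha\int_1^b y^{-r}\,dy,\qquad
\sigma_N^2=\frac{2\kappa_N}{(2-\bar r)(3-\bar r)}.\tag{2}
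$$

Our main result, Proposition 8, shows that $K_N$ has mean $\kappa_N+O(1)$ and standard deviation $\sigma_N+O(1)$, and is normal up to an error $O(1/\sigma_N)$. The constants depend only on $\alpha$, for all $r\ge0$ and $N\ge1$. For fixed $0<r<1$, Proposition 9 sharpens the mean to

$$
\mathbb EK_N=\frac{\alpha}{1-r}\Big(\frac{(2-r)N}{\alpha}\Big)^{\frac{1-r}{2-r}}+\alpha\zeta(r)+\frac{2-r}{2(3-r)}+o(1),\tag{3}
$$

where $\zeta$ is the Riemann zeta function.

Propositions 5 and 10 give the limit shape of the partition and the large deviations of $K_N$. Both cover negative $r$, a case left open in [1]. Proposition 6 describes the transition at $r=1$.

## 3 The model

Constants $C$ and $C_q$ depend only on $\alpha$ and on the moment order $q$. When $r$ is declared fixed, they may also depend on $r$. We write $\|\cdot\|_q$ for the $q$-th moment norm.

### 3.1 Continuous-time restaurant

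Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate $\alpha$ on $(0,\infty)$, with counting function $A(u)$. Independently, let $E_{kj}$ be independent standard exponential variables. Define

$$
\xi_k(m)=\sum_{j=1}^{m-1}E_{kj}\,j^{-r},\qquad h(m)=\sum_{j=1}^{m-1}j^{-r},\qquad X_k(s)=\sup\{m\ge1:\xi_k(m)\le s\},
$$

with $X_k(s)=0$ for $s<0$. Each $X_k$ starts at 1 and jumps from $m$ to $m+1$ at rate $m^r$. It can reach $\infty$ only if $r>1$. We write $X,\xi$ for a generic copy.

Let table $k$ hold $X_k(u-\tau_k)$ customers at time $u$, and let $Z(u)$ be the total. By the memoryless property, successive arrivals follow (1). The partition of $N$ customers is thus the state at time $U_N=\inf\{u:Z(u)\ge N\}$.

### 3.2 Reversing the order of the tables

Set

$$
S_k=\sum_{i\le k}X_i(\tau_i),\qquad Y(u)=S_{A(u)},\qquad T=\inf\{u:Y(u)\ge N\}.
$$

The pairs $(\tau_i,X_i(\tau_i))$ form a marked Poisson process. Disjoint time intervals therefore contribute independently to $Y$, which is not true of $Z$.

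**Proposition 1.** *For every real $r$, we have $\mathbb P(K_N\le k)=\mathbb P(S_k\ge N)$. Hence $K_N$ has the law of $A(T)$.*

*Proof.* Almost surely, $K_N\le k$ if and only if $\sum_{i\le k}X_i(\tau_{k+1}-\tau_i)\ge N$. The vector $(\tau_{k+1}-\tau_k,\dots,\tau_{k+1}-\tau_1)$ has the law of $(\tau_1,\dots,\tau_k)$, and the $X_i$ are i.i.d. and independent of it. Finally, $A(T)=\min\{k:S_k\ge N\}$. ∎

### 3.3 Growth of a single table

Write

$$
\phi(y)=\int_1^yz^{-r}dz,\qquad t=\phi(b)=\kappa_N/\alpha,\qquad L=b^{1-\bar r}\ge1.
$$

For $r\ge0$, comparing the sum with the integral gives $0\le h(m)-\phi(m)\le1$.

For $r\le1$, let $x=\phi^{-1}$, so that $x'=x^r$ and $x(0)=1$. For $r<1$ we put $p=1/(1-r)$, and then $x(s)=(1+(1-r)s)^p$. For $r\le1$, the substitution $y=x(s)$ gives

$$
x(t)=b,\quad L=1+(1-r)t,\quad \alpha\int_0^tx=N,\quad \int_0^ux^q\le x(u)^{q+1-r}\ \ (q\ge r).\tag{4}
$$

**Proposition 2.** *Let $0\le r\le1$ and $s\ge0$. Write $X=X(s)$, $x=x(s)$ and $\mu=\mathbb EX(s)$. For every integer $q\ge1$:*

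*(a) $\mathbb EX^q\le q!\,x^q$.*

*(b) $\|X-x\|_q\le C_q\,x^{(1+r)/2}$.*

*(c) $0\le x-\mu\le x^r$ and $\mu\ge x/e$.*

*(d) For fixed $0<r<1$, as $s\to\infty$, we have $\|X-x\|_2=o(x^{(1+r)/2})$ and $(x-\mu)/x^r\to\zeta(r)+\frac1{1-r}$.*

*Proof.* The process $X$ is dominated by a Yule process. All its moments are thus finite, and Dynkin's formula applies to functions of polynomial growth.

(a) Let $F(m)=m(m+1)\cdots(m+q-1)/q!$, so that $m^q/q!\le F(m)\le m^q$. Then

$$
m^r\big(F(m+1)-F(m)\big)=q\,m^{r-1}F(m)\le q\,F(m)^{1-(1-r)/q}.
$$

By Jensen's inequality, $y(s)=(\mathbb EF(X(s)))^{1/q}$ satisfies $y'\le y^r$. Since $y(0)=1$, we get $y\le x$.

(b) Let $v(y)=1+\int_1^yz^{-2r}dz$. The martingale $h(X(s))-s$ has quadratic variation

$$
\sum_{j<X}j^{-2r}\le v(X)\le v(x)(1+X/x),
$$

because $v$ increases and $v(y)/y$ does not. Put $D=\phi(X)-s$. The Burkholder–Davis–Gundy inequality, part (a) and $0\le h-\phi\le1$ give

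$$
\|D\|_q\le C_q\sqrt{v(x)},\qquad -1\le\mathbb ED\le0.
$$

Since $X=x(s+D)$, we have $X-x=\tilde x^{\,r}D$ for some $\tilde x$ between $x$ and $X$. By Cauchy–Schwarz and (a),

$$
\|X-x\|_q\le C_q\,x^r\sqrt{v(x)}.\tag{5}
$$

It remains to note that $v(x)\le5x^{1-r}$. For $r\le1/4$ this follows by direct integration. For $r>1/4$, use $z^{-2r}\le x^{1-r}z^{-1-r}$ on $[1,x]$.

(c) Part (a) gives $\mu\le x$. Convexity of $x(\cdot)$ gives $\mu\ge x(s+\mathbb ED)\ge x-x^r$. Also $x(s+\mathbb ED)\ge x/e$, since $(\log x)'\le1$.

(d) Now $v(x)=o(x^{1-r})$, so (5) gives the first claim. Since $|\tilde x^{\,r}-x^r|\le x^{r-1}|X-x|$,

$$
|\mu-x-x^r\,\mathbb ED|\le x^{r-1}\|X-x\|_2\|D\|_2\le Cx^{2r-1}v(x)=o(x^r).
$$

Finally, $-\mathbb ED=\mathbb E[h(X)-\phi(X)]$. The classical limit $h(m)-m^{1-r}/(1-r)\to\zeta(r)$ and bounded convergence finish the proof. ∎

The next estimate covers $r>1$, as well as $r$ slightly below 1.

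**Proposition 3.** *Suppose that $B\ge1$ and $j^{-r}\le B/j$ for all $j\le n$. Then, for $u\ge0$,*

$$
\frac1n\int_0^u\mathbb E\min(X(s),n)\,ds\le CB\,e^{(u-h(n))/(2B)}.
$$

*Proof.* The left side equals $n^{-1}\sum_{m\le n}\mathbb E(u-\xi(m))_+$. Put $\lambda=1/(2B)$ and use $y_+\le e^{\lambda y}/\lambda$. Since $\sum_{j<n}(\lambda j^{-r})^2\le1$,

$$
\mathbb Ee^{-\lambda\xi(m)}=\prod_{j<m}(1+\lambda j^{-r})^{-1}\le Ce^{-\lambda h(m)}\le Ce^{-\lambda h(n)}\sqrt{n/m}.
$$

The last step uses $h(n)-h(m)\le B(1+\log(n/m))$. We conclude with $n^{-1}\sum_{m\le n}\sqrt{n/m}\le2$. ∎

Our last estimate also holds for negative $r$.

**Proposition 4.** *Fix a real $r<1$ and let $\Omega(u)=\sup_{0\le s\le u}|X(s)-x(s)|/x(u)$. For all $\varepsilon,\lambda>0$, as $u\to\infty$, the probability $\mathbb P(\Omega(u)>\varepsilon)$ decays faster than every power of $u$, and $\mathbb Ee^{\lambda\Omega(u)}\to1$.*

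*Proof.* We have $h(m)\sim\phi(m)\sim pm^{1-r}$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$
\|\xi(m)-h(m)\|_q^2\le C_q\sum_{j<m}j^{-2r}\le C_q\,h(m)\max_{j<m}j^{-r}\le C_q\,h(m)^2\,m^{-\min(1,1-r)}.
$$

So $\mathbb P(|\xi(m)/\phi(m)-1|>\varepsilon)$ decays faster than every power of $m$. Since $X(s)\ge m$ exactly when $\xi(m)\le s$, the probability $\mathbb P(|X(s)/x(s)-1|>\varepsilon)$ decays faster than every power of $s$. Apply this at $s=zu$, with $z$ in a fine finite grid of $(0,1]$. The first claim follows because $X$ is monotone and $x(zu)/x(u)\to z^p$ uniformly on $[0,1]$.

For $m\ge2$, the sum $\xi(m)$ contains $l=\lfloor m/2\rfloor\ge m/3$ exponential terms of rate at most $2^{|r|}m^r$. Hence

$$
\mathbb P(\xi(m)\le u)\le(2^{|r|}m^ru)^l/l!\le(Cum^{r-1})^l.
$$

Take $m=\lceil yx(u)\rceil$ and use $u\le p\,x(u)^{1-r}$. This gives $\mathbb P(X(u)\ge yx(u))\le(Cy^{r-1})^{y/3}$ for large $y$, uniformly in $u$. As $\Omega(u)\le1+X(u)/x(u)$, the variables $e^{\lambda\Omega(u)}$ are uniformly integrable. The second claim follows. ∎

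## 4 Properties of the process

### 4.1 Convergence

**Proposition 5.** *Fix a real $r<1$. Almost surely, $K_N/\kappa_N\to1$ and*

$$
\max_{k\le K_N}\Big|\frac{N_k}{b}-\Big(1-\frac{k}{K_N}\Big)^{\frac1{1-r}}\Big|\to0.
$$

*If $0\le r<1$, then also $\sum_{k\le K_N}N_k^r\sim\alpha b$ almost surely.*

*Proof.* Let $\Omega_k$ be the quantity of Proposition 4 for $X_k$. By a union bound and the Borel–Cantelli lemma, $\max_{k\le2\alpha n}\Omega_k(n)\to0$ almost surely along the integers $n$. The strong law gives $A(u)\sim\alpha u$ and $\max_{k\le A(u)}|\tau_k/u-k/A(u)|\to0$. Taking $n=\lceil u\rceil$, we obtain

$$
\max_{k\le A(u)}\Big|\frac{X_k(u-\tau_k)}{x(u)}-\Big(1-\frac k{A(u)}\Big)^p\Big|\to0.
$$

Summing over $k$ gives $Z(u)\sim\alpha ux(u)/(p+1)\sim\alpha x(u)^{2-r}/(2-r)$. At $u=U_N\to\infty$, this yields $x(U_N)\sim b$ and $U_N\sim t$, which proves the first two claims. For $r\ge0$, a Riemann sum gives $\sum_kN_k^r\sim\kappa_Nb^r/(pr+1)\sim\alpha b$. ∎

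Thus $\sum_kN_k^r$ has order $N^{1/(2-r)}$. For $0<y<1$, the table of rank $\lfloor yK_N\rfloor$ is chosen with probability asymptotic to $p(1-y)^{pr}/K_N$. When $0<r<1$, any two fixed tables become equally attractive, but the distribution over all tables does not become uniform.

We now let $r$ approach 1.

**Proposition 6.** *Let $r=r_N$ satisfy $(r_N-1)\log N\to c\in\mathbb R$, and put $\gamma=e^c$. If $(P_k)$ has the GEM($\alpha$) law, then*

$$
\Big(\frac{N_k}N\Big)_{k\ge1}\longrightarrow\Big(\frac{P_k^{\gamma}}{\sum_jP_j^{\gamma}}\Big)_{k\ge1}\qquad\text{in distribution in }\ell^1.
$$

*Proof.* Use the same $\tau_k$ and $E_{kj}$ for all $N$, and put

$$
\chi_k=\tau_k+\sum_{j\ge1}\frac{E_{kj}-1}{j}.
$$

The series are i.i.d. with finite variance, so $\chi_k/k\to1/\alpha$ almost surely. There is a $B\ge1$ such that $j^{-r_N}\le B/j$ for all $j\le N^2$ and all large $N$.

Fix $y>0$ and let $m=\lceil yN\rceil$. By dominated convergence of the coefficients, $\tau_k+\xi_k(m)-h(m)\to\chi_k$ in mean square. Moreover $h(m)-h(N)\to\gamma^{-1}\log y$, since $j^{1-r_N}\to1/\gamma$ uniformly for $j$ between $m$ and $N$. Inverting these hitting times gives, for fixed $k$ and $u\in\mathbb R$,

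$$
F_{N,k}(u):=\frac{X_k(h(N)+u-\tau_k)}N\longrightarrow e^{\gamma(u-\chi_k)}\quad\text{in probability.}
$$

By Campbell's formula and Proposition 3, for $a>0$,

$$
\mathbb E\sum_{\tau_k>a}\min(F_{N,k}(u),1)\le CB\,e^{(u-a)/(2B)}.
$$

Letting $a\to\infty$ shows that $\sum_k|F_{N,k}(u)-e^{\gamma(u-\chi_k)}|\to0$ in probability.

In particular, $Z(h(N)+u)/N\to e^{\gamma u}\sum_ke^{-\gamma\chi_k}$. The limit is continuous and strictly increasing in $u$. Hence $U_N-h(N)$ converges in probability to the point at which this limit equals 1. Each $F_{N,k}$ is monotone, so we may bracket $U_N-h(N)$ between points of a fine deterministic grid. This gives

$$
(N_k/N)_k\longrightarrow\Big(e^{-\gamma\chi_k}\Big/\sum_je^{-\gamma\chi_j}\Big)_k\quad\text{in probability in }\ell^1.
$$

The special case $r_N\equiv1$ identifies $(e^{-\chi_k}/\sum_je^{-\chi_j})_k$ as GEM($\alpha$). ∎

### 4.2 Expected number of tables and fluctuations

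We first locate the passage time $T$. Its definition, like (2), makes sense for every real $N>0$.

**Proposition 7.** *For all $r\ge0$, all real $N>0$ and all $q\ge1$, we have $\|T-t\|_q\le C_q\sqrt L$.*

*Proof.* **Case $r\le1$.** Put $c=1/(2e)$ and $\lambda=c/(b\sqrt L)$. The function $g(s)=\mathbb E(1-e^{-\lambda X(s)})$ is nondecreasing, and $g\ge\lambda\mu-\lambda^2x^2$ by Proposition 2(a). Proposition 2(c) and (4) give

$$
\lambda N-\alpha\int_0^tg\le\alpha(\lambda b+\lambda^2b^2L)\le\alpha,\qquad g(t)\ge\frac{\lambda b}e-\lambda^2b^2\ge\frac{c^2}{\sqrt L}.
$$

The exponential formula for Poisson sums then yields, for $y>0$,

$$
\mathbb P(T>t+y\sqrt L)\le e^{\lambda N}\,\mathbb Ee^{-\lambda Y(t+y\sqrt L)}\le e^{\alpha(1-c^2y)}.
$$

For the lower tail, let $u=t-y\sqrt L\ge0$. If $T\le u$, then

$$
Y(u)-\mathbb EY(u)\ge\alpha\int_u^tx\ge\alpha y\,x(u)\sqrt L.
$$

The $j$-th cumulant of $Y(u)$ is $\alpha\int_0^u\mathbb EX(s)^j\,ds\le\alpha\,j!\,x(u)^jL$. Every central moment of $Y(u)/(x(u)\sqrt L)$ is therefore bounded. Markov's inequality gives $\mathbb P(T\le u)\le C_qy^{-q}$ for all even $q$.

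**Case $r>1$.** Here $L=1$. Let $n=\lceil N\rceil$, so that $Y\ge N$ if and only if $Y\ge n$. We have $|h(n)-t|\le1+|\log(b/n)|\le C$. If $T>u$, no jump of $Y$ up to time $u$ has size $n$ or more. Thus

$$
\mathbb P(T>u)\le e^{-\alpha\mathbb E(u-\xi(n))_+}\le e^{-\alpha(u-h(n))}.
$$

If $T\le u$, then $\sum_{\tau_k\le u}\min(X_k(\tau_k),n)\ge n$. Markov's inequality and Proposition 3 with $B=1$ give $\mathbb P(T\le u)\le Ce^{(u-h(n))/2}$. ∎

We come to the main result. Let $\Phi$ be the standard normal distribution function.

**Proposition 8.** *For each $\alpha>0$ there is a constant $C$ such that, for all $r\ge0$ and all $N\ge1$,*

$$
|\mathbb EK_N-\kappa_N|\le C,\qquad\big|\sqrt{\operatorname{Var}K_N}-\sigma_N\big|\le C,
$$

$$
\sup_{z\in\mathbb R}\big|\mathbb P(K_N\le\kappa_N+z\sigma_N)-\Phi(z)\big|\le\frac C{\sigma_N}.
$$

*Proof.* By Proposition 1 we may work with $K=A(T)$. We compare it with a shifted compound Poisson variable $Q$.

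**Step 1: decomposition.** Suppose first that $r\le1$. Let $J_k=X_k(\tau_k)$ if $\tau_k\le t+L$, and $J_k=\min(X_k(\tau_k),N)$ otherwise. Then $K$ is still the first index at which $J_1+\dots+J_k\ge N$. Put

$$
w_k=1-\frac{J_k}b,\qquad Q=\frac Nb+\sum_{\tau_k\le t}w_k,\qquad V=\frac{J_1+\dots+J_K-N}b.
$$

If $r>1$, put instead $w_k=1$, $Q=A(t)$ and $V=0$. In both cases $0\le V\le1-w_K$, and

$$
K=Q+\Delta+V,\qquad\text{where}\quad\Delta=\sum_{t<\tau_k\le T}w_k-\sum_{T<\tau_k\le t}w_k.\tag{6}
$$

Let $\eta=|T-t|/\sqrt L$ and $R(y)=\sum_{|\tau_k-t|\le y\sqrt L}|w_k|$. Since $\tau_K=T$,

$$
|K-Q|\le|\Delta|+V\le1+2R(\eta).\tag{7}
$$

**Step 2: the remainder is bounded.** Let $y\ge1$. We claim that, given $\tau_k=s$ with $|s-t|\le y\sqrt L$,

$$
\|w_k\|_4\le Cy^3/\sqrt L.
$$

This is clear for $r>1$. For $r\le1$ there are two cases.

- If $s\le t+L$, then $x(s)\le eb$, because $(\log x)'\le1/L$ after time $t$. Hence $|x(s)-b|\le eb|s-t|/L$. Proposition 2(b) gives $\|X(s)-x(s)\|_4\le Cb/\sqrt L$. So $\|w_k\|_4\le Cy/\sqrt L$.
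- If $s>t+L$, then $y>\sqrt L$ and $|w_k|\le1+N/b\le1+\alpha L\le Cy^3/\sqrt L$.

The number of terms in $R(y)$ is Poisson with mean at most $2\alpha y\sqrt L$. Minkowski's inequality, applied conditionally on the $\tau_k$, gives $\|R(y)\|_4\le Cy^4$. Let $\eta'\ge0$ be any random variable with $\|\eta'\|_{20}\le C$, possibly dependent on $R$. By Cauchy–Schwarz,

$$
\mathbb ER(\eta')^2\le\sum_{l\ge1}\|R(l)\|_4^2\,\mathbb P(\eta'\ge l-1)^{1/2}\le C.\tag{8}
$$

Proposition 7 allows $\eta'=\eta$. So (7) gives

$$
\|\Delta\|_2+\|V\|_2\le C.\tag{9}
$$

**Step 3: moments of $Q$.** For $r>1$, $Q$ is Poisson with mean $\kappa_N=\sigma_N^2$. For $r\le1$, Proposition 2(c) and (4) give

$$
\mathbb EQ-\kappa_N=\frac\alpha b\int_0^t(x-\mu)\in[0,\alpha].\tag{10}
$$

Also $\operatorname{Var}Q=\alpha\int_0^t\mathbb E(1-X/b)^2$, where

$$
\mathbb E\Big(1-\frac Xb\Big)^2=\Big(1-\frac xb\Big)^2+2\Big(1-\frac xb\Big)\frac{x-\mu}b+\frac{\mathbb E(X-x)^2}{b^2}.
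$$

The last two terms have bounded integrals over $[0,t]$, by Proposition 2(b), 2(c) and (4). Using $L=1+(1-r)t$, the first has integral

$$
t-\frac{2L}{2-r}+\frac L{3-r}+O(1)=\frac{2t}{(2-r)(3-r)}+O(1).
$$

Thus $|\operatorname{Var}Q-\sigma_N^2|\le C$. Together with (9) and (10), this proves the first two claims.

**Step 4: normal approximation of $Q$.** We may assume that $\sigma_N$ exceeds a large constant, since otherwise the third claim is trivial. A compound Poisson variable with Lévy measure $\nu$ is within Kolmogorov distance

$$
C\int|w|^3d\nu\Big/\Big(\int w^2d\nu\Big)^{3/2}
$$

of the normal law with the same mean and variance. This is the Berry–Esseen theorem for such variables [12]. For $Q$, the numerator is at most $Ct$ by Proposition 2(a), and $\sigma_N^2\ge\alpha t/3$. With Step 3, this proves the third claim for $Q$ in place of $K$.

**Step 5: transfer to $K$.** The remainder $K-Q$ depends on $Q$, so (9) alone does not give the rate $1/\sigma_N$. To recover independence, colour the points $\tau_k$ independently and uniformly with colours $1,2,3$. This splits the marked Poisson process into three independent copies of rate $\alpha/3$.

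Let $T_i$ be the first time at which the colour-$i$ part of $Y$ reaches $N/3$, and let $\eta_i=|T_i-t|/\sqrt L$. Then

$$
\min_iT_i\le T\le\max_iT_i,\qquad\text{so}\qquad\eta\le\max_i\eta_i.
$$

Replacing $(\alpha,N)$ by $(\alpha/3,N/3)$ leaves $b$, $t$ and $L$ unchanged. Proposition 7 therefore applies to each $T_i$, and (8) holds with $\eta'=\eta_i$.

Let $R_j$ be the colour-$j$ part of $R$, and put $D_{ij}=1+6R_j(\eta_i)$. Then $\mathbb ED_{ij}\le C$, and (7) gives $|K-Q|\le\max_{i,j}D_{ij}$. For every real $a$, it follows that

$$
|\mathbb P(K\le a)-\mathbb P(Q\le a)|\le\sum_{i,j}\mathbb P(|Q-a|\le D_{ij}).
$$

Given $i$ and $j$, choose a colour $l\notin\{i,j\}$. Let $Q_l$ be the sum of the $w_k$ of colour $l$ with $\tau_k\le t$. It is independent of the pair $(Q-Q_l,D_{ij})$, and its Lévy measure is one third of that of $Q$. By the bound in Step 4, $\mathbb P(Q_l\in I)\le C(1+|I|)/\sigma_N$ for every interval $I$. Conditioning on the other two colours gives

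$$
\mathbb P(|Q-a|\le D_{ij})\le\frac{C(1+2\,\mathbb ED_{ij})}{\sigma_N}\le\frac C{\sigma_N}.
$$

This proves the third claim. ∎

The rate $1/\sigma_N$ is optimal whenever $\sigma_N\ge1$. Indeed, the distribution function of $K_N$ is constant on $[\lfloor\kappa_N\rfloor,\lfloor\kappa_N\rfloor+1)$, while its normal approximation increases there by an amount of order $1/\sigma_N$.

Because the estimate is uniform, it applies to three regimes at once.

- For fixed $0\le r<1$, the mean has order $N^{(1-r)/(2-r)}$, and the ratio of variance to mean tends to $2/((2-r)(3-r))$.
- If $(r_N-1)\log N\to c$, the mean and the variance are both asymptotic to $\alpha\frac{1-e^{-c}}c\log N$, the fraction being 1 at $c=0$.
- For $r>1$, letting $N\to\infty$ shows that the final number of tables has mean $\alpha/(r-1)+O(1)$ and is normal up to an error $O(\sqrt{r-1})$.

The decomposition (6) also gives the limit of the error in the mean.

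**Proposition 9.** *For fixed $0<r<1$, the expansion (3) holds as $N\to\infty$.*

*Proof.* We find the limiting contribution of each term in (6). Here $L\to\infty$ and $t\sim pL$. We write $o_P$ and $O_P$ for orders in probability.

**The term $Q$.** By (10), Proposition 2(d) and $\int_0^tx^r=b-1$,

$$
\mathbb EQ=\kappa_N+\alpha\Big(\zeta(r)+\frac1{1-r}\Big)+o(1)=\frac{\alpha L}{1-r}+\alpha\zeta(r)+o(1).
$$

Moreover $L=((2-r)N/\alpha)^{(1-r)/(2-r)}+o(1)$.

**The term $\Delta$.** Put $G=Q-A(t)=(N-Y(t))/b$. The variable $G/\sqrt L$ has mean tending to 0 and variance $\alpha b^{-2}L^{-1}\int_0^t\mathbb EX^2\to\alpha/(3-r)$. Its $j$-th cumulant is $O(L^{1-j/2})$ for $j\ge3$. So it converges in law to a centred normal variable $W$ of variance $\alpha/(3-r)$.

Fix $B>0$. For $|s-t|\le B\sqrt L$ we have $x(s)/b=1+(s-t)/L+O(1/L)$. By Proposition 2(d), also $\mathbb E|X(s)-x(s)|/b=o(L^{-1/2})$, uniformly in these $s$. Hence

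$$
\mathbb E\sum_{|\tau_k-t|\le B\sqrt L}\Big|w_k+\frac{\tau_k-t}L\Big|\to0.
$$

By the Poisson law of large numbers, the measure with mass $L^{-1/2}$ at each point $(\tau_k-t)/\sqrt L$ converges in probability, on bounded intervals, to $\alpha$ times Lebesgue measure. The variable $y_N=(T-t)/\sqrt L$ is tight by Proposition 7. Consequently,

$$
\Delta=-\frac{\alpha y_N^2}2+o_P(1),\qquad\frac{K-A(t)}{\sqrt L}=\alpha y_N+o_P(1),\qquad w_K=o_P(1).
$$

By (9), $K-A(t)=G+O_P(1)$. Thus

$$
\Delta=-\frac{G^2}{2\alpha L}+o_P(1).\tag{11}
$$

The bound (9) gives uniform integrability, so $\mathbb E\Delta\to-\mathbb EW^2/(2\alpha)=-1/(2(3-r))$.

**The overshoot $V$.** Let $\omega_N\to\omega\ne0$. Then

$$
|\mathbb Ee^{i\omega_NG}|=\exp\Big(-\alpha t\int_0^1\mathbb E\Big[1-\cos\frac{\omega_NX(tz)}b\Big]dz\Big)\to0.
$$

Indeed, $X(tz)/b\to z^p$ in probability, so the integral tends to $\int_0^1(1-\cos(\omega z^p))\,dz>0$.

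Take $\omega_N=2\pi j+\theta/\sqrt L$, with $j$ a nonzero integer and $\theta$ real. Lévy's continuity theorem on $(\mathbb R/\mathbb Z)\times\mathbb R$ shows that $(G\bmod1,\,G/\sqrt L)$ converges in law to $(U,W)$, where $U$ is uniform and independent of $W$.

Since $K-A(t)$ is an integer, (6) and (11) give

$$
V\equiv-G+\frac{G^2}{2\alpha L}+o_P(1)\pmod 1.
$$

So $V\bmod1$ is asymptotically uniform. As $0\le V\le1+o_P(1)$, the variable $V$ itself converges in law to the uniform distribution on $[0,1]$. By (9), $\mathbb EV\to1/2$.

Adding the three contributions proves (3), since $\frac12-\frac1{2(3-r)}=\frac{2-r}{2(3-r)}$. ∎

### 4.3 Large deviations

We finally measure how strongly the prior penalizes an atypical number of tables. Fix a real $r<1$ and recall that $p=1/(1-r)$. For $\theta\in\mathbb R$, define

$$
\Lambda(\theta)=\log\int_0^1e^{\theta y^p}dy,\quad a_\theta=\Lambda'(\theta),\quad g_\theta=e^{\theta-\Lambda(\theta)},\quad z_\theta=\big((p+1)\,a_\theta\,g_\theta^p\big)^{-\frac1{p+1}}.
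$$

As $\theta$ increases, $a_\theta$ increases from 0 to 1 and $g_\theta$ increases from 0 to $\infty$. Also $a_0=1/(p+1)$ and $g_0=1$. Hence $\theta\mapsto z_\theta$ is a decreasing bijection onto $(0,\infty)$, with $z_0=1$. Define

$$
I(z_\theta)=z_\theta\,\theta\,\big((p+1)a_\theta-1\big),
$$

which is positive for $\theta\neq0$.

**Proposition 10.** *For every fixed real $r<1$,*

$$
\frac{\log\mathbb P(K_N\le z\kappa_N)}{\kappa_N}\to-I(z)\quad(0<z<1),\qquad
\frac{\log\mathbb P(K_N>z\kappa_N)}{\kappa_N}\to-I(z)\quad(z>1).
$$

*Proof.* Put $d_k=k((1-r)k/\alpha)^p$ and $\bar S_k=\sum_{i\le k}((1-r)\tau_i)^p$. Then

$$
\frac{\bar S_k}{d_k}=\Big(\frac{\alpha\tau_{k+1}}k\Big)^p\cdot\frac1k\sum_{i\le k}\Big(\frac{\tau_i}{\tau_{k+1}}\Big)^p.
$$

The ratios $\tau_i/\tau_{k+1}$ are the order statistics of $k$ uniform variables and are independent of $\tau_{k+1}$. By Cramér's theorem and the contraction principle [13], $\bar S_k/d_k$ satisfies a large deviation principle at speed $k$ with good rate function

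$$
\Psi(w)=\inf\{g-1-\log g+\Lambda^*(a):\ g>0,\ g^pa=w\},
$$

where $\Lambda^*$ is the Legendre transform of $\Lambda$.

Fix $B>0$. On the event $\tau_k\le Bk$,

$$
|S_k-\bar S_k|\le x(Bk)\sum_{i\le k}\Omega_i(Bk)+o(d_k),\qquad\text{and}\quad k\,x(Bk)=O(d_k).
$$

By Proposition 4 and Chernoff's bound, $\mathbb P(\sum_{i\le k}\Omega_i(Bk)>\varepsilon k)\le e^{-\lambda\varepsilon k+o(k)}$ for all $\varepsilon,\lambda>0$. Also $\limsup_kk^{-1}\log\mathbb P(\tau_k>Bk)\to-\infty$ as $B\to\infty$. So $S_k/d_k$ is exponentially equivalent to $\bar S_k/d_k$ and satisfies the same principle.

We now compute $\Psi(w)$ for $w>0$. The infimum is attained, and at a point with $0<a<1$, since $\Lambda^*$ is infinite elsewhere. Write $a=a_\theta$, so that $(\Lambda^*)'(a)=\theta$. Differentiating along the constraint gives $g=1+p\theta a_\theta$. The identity

$$
\int_0^1(1+p\theta y^p)e^{\theta y^p}dy=e^\theta
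$$

shows that this value is $g_\theta$. Thus $\theta$ is the unique solution of $g_\theta^pa_\theta=w$, and

$$
\Psi(w)=p\theta a_\theta-(\theta-\Lambda(\theta))+(\theta a_\theta-\Lambda(\theta))=\theta\big((p+1)a_\theta-1\big).
$$

In particular, $\Psi$ is continuous on $(0,\infty)$, decreases up to $1/(p+1)$, and increases afterwards.

Take $k=\lfloor z\kappa_N\rfloor$ with $z=z_\theta$. By (2), $N/d_k\to1/((p+1)z^{p+1})=g_\theta^pa_\theta$. Proposition 1 turns the two probabilities in the statement into $\mathbb P(S_k\ge N)$ and $\mathbb P(S_k<N)$. In its stated range of $z$, each equals $\exp(-k\Psi(g_\theta^pa_\theta)+o(k))$. ∎

Since $K_N\le N$ and $\kappa_N$ grows as a positive power of $N$, it follows that $\mathbb EK_N\sim\kappa_N$ for negative $r$ as well.

## 5 Validation on solvable cases

**Dirichlet process.** For $r=1$, we have $\mathbb EK_N=\sum_{j=0}^{N-1}\alpha/(\alpha+j)$ and $\kappa_N=\alpha\log(1+N/\alpha)$. Their difference lies in $[0,1]$, in agreement with Proposition 8. It increases to a positive limit, so the bounded error there cannot be replaced by $o(1)$.

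**Uniform process.** For $r=0$, rule (1) shows that $\alpha K_N+K_N(K_N-1)/2-\alpha N$ is a martingale. Therefore

$$
(\mathbb EK_N)^2+\operatorname{Var}K_N+(2\alpha-1)\,\mathbb EK_N=2\alpha N.
$$

Inserting $\operatorname{Var}K_N\sim\kappa_N/3$ from Proposition 8 gives

$$
\mathbb EK_N=\sqrt{2\alpha N}-\alpha+\tfrac13+o(1),
$$

which refines [4]. The term $1/3$ matches $(2-r)/(2(3-r))$ at $r=0$. The term $\alpha\zeta(r)$ of (3) is replaced by $-\alpha$, because $x-\mu$ vanishes identically at $r=0$. The remainder in (3) is thus not uniform in $r$.

**The earlier exponent.** The exponent $(1-r^2)/2$ of [1] exceeds the true one by $r(1-r)^2/(2(2-r))$. This gap is positive on $(0,1)$ but stays below $0.05$, so it is hard to see on a log-log plot.

## 6 Conclusion

For every $r\ge0$ and every sample size, formula (2) gives the prior mean and standard deviation of the number of clusters up to a bounded error, and the normal approximation holds at the optimal rate. For fixed $r<1$, the growth exponent is $(1-r)/(2-r)$ and the large deviation rate is explicit. Near $r=1$, the prior acts by raising the Dirichlet process weights to the power $N^{r-1}$ and renormalizing them.

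Our constants depend on $\alpha$, and the uniform estimate does not cover negative $r$. Removing these two restrictions would be a natural next step.
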